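# Minimization Formulas for Mixed Conditional Value-at-Risk with General Scenario Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization formula of Rockafellar and Uryasev expresses a weighted sum of $l$ conditional values-at-risk on $N$ scenarios by a linear program with $2Nl$ inequalities. We construct exact formulas with the same optimal value and the same optimal thresholds, for arbitrary real probabilities and confidence levels. Their size is governed by the number $s$ of binary orders of magnitude among the probabilities. Let the jumps of the risk spectrum be scaled to be at least 1, with sum $\kappa$. If the jumps are integers, $O((N+ls)\log^2\kappa\,\log l)$ inequalities suffice. For every probability vector, representing the function being minimized requires $\Omega(N+ls/\log^2(\kappa N))$ inequalities, so the bound is optimal up to logarithmic factors. For arbitrary real jumps, the upper bound holds with $\sqrt l+\log^2\kappa$ in place of $\log^2\kappa$.

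**Key Words:** Conditional value-at-risk, spectral risk measures, scenarios, linear programming, extended formulations, sorting networks, exact penalties

## 1 Introduction

Conditional value-at-risk, or CVaR, owes much of its use in optimization to Theorem 10 of Rockafellar and Uryasev [11]. That theorem identifies CVaR as the minimum of a convex function of one threshold variable, and value-at-risk, or VaR, as the lowest minimizer. With $N$ scenarios, the minimization is a linear program with $2N$ inequalities. For one confidence level this order cannot be reduced in general, as the work of Grande, Padrol and Sanyal on hypersimplices shows [7].

Risk preferences often involve many confidence levels. A weighted sum of CVaR values is called a mixed CVaR [12]. Up to normalization, it is a spectral risk measure whose spectrum is a step function [1]. Applying the theorem at each of $l$ levels costs $2Nl$ inequalities. The linear programs of Acerbi and Simonetti [2] and of Ogryczak and Śliwiński [10] likewise grow as the product of the numbers of scenarios and levels.

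The closest earlier improvement is due to Goemans [6]; see also [8]. His sorting-network description of the permutahedron gives size $O(N\log N)$ when the scenarios are equally likely. Rational probabilities with common denominator $D$ can be handled by splitting scenarios, at cost $O(D\log D)$. For general probabilities the method meets an obstacle: after sorting, a loss is no longer attached to its probability. Brugger [5] discusses the related gap between the permutahedron and its weighted versions.

We overcome this obstacle for probabilities of comparable magnitude, and show that differences in magnitude carry an unavoidable cost. Let $s$ be the number of intervals $[2^j,2^{j+1})$ that contain a scenario probability. Suppose the jumps of the spectrum are integer multiples of a common unit, as they are when all jumps are equal. Theorems 8 and 11 then show that, **for every probability vector**, the smallest linear representation of the function minimized in [11], summed over the levels, has size
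$$N+ls$$
up to factors polylogarithmic in $N$ and in the sum $\kappa$ of those integers.

In particular, the size is nearly linear in $N+l$ when $\kappa$ and the ratios of the probabilities are polynomially bounded. The probabilities may be irrational, and no approximation is made. Without the integrality condition, our construction costs a further factor of at most $\sqrt l$. We do not know whether that factor is needed.

The main step is to recover the contribution of each individual scenario by passing information backward through a sorting network. The recovery is inexact at nonoptimal points, but its error is bounded by a multiple of the excess in the objective. This allows an exact treatment of all binary digits of the probabilities beyond the first few.

The relaxed comparators come from Goemans [6]. Dominating an error by a penalty is the classical idea of exact penalization [14]. The square-root device in Proposition 7 is similar in spirit to the grouping used for polygons in [9]. The lower bound uses the factorization principle of Yannakakis [13] and a counting argument of the type behind Kraft's inequality.

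The results concern the size of formulations, and we make no claim about running times. They apply to a mixed CVaR used as an objective or a constraint. They do not compress $l$ separate CVaR constraints.

## 2 General Concept of a Linear Formula

Fix probabilities $p_1,\dots,p_N>0$. A vector $z\in\mathbb R^N$ represents the loss that equals $z_k$ with probability $p_k$. For $\alpha\in(0,1)$, denote its CVaR, VaR and upper VaR by $\phi_\alpha(z)$, $\zeta_\alpha(z)$ and $\zeta_\alpha^+(z)$. Put
$$F_\alpha(z,t)=t+\frac1{1-\alpha}\sum_{k=1}^Np_k[z_k-t]^+ .$$
Theorem 10 of [11] states that
$$\min_tF_\alpha(z,t)=\phi_\alpha(z),\qquad \operatorname*{argmin}_tF_\alpha(z,t)=[\zeta_\alpha(z),\zeta_\alpha^+(z)].\tag{1}$$
This interval consists of the $t$ with $P\{z<t\}\le\alpha\le P\{z\le t\}$.

**Definition 1 (mixed CVaR).** *Given $0<\alpha_1<\dots<\alpha_l<1$ and weights $\lambda_i>0$, let*
$$\phi(z)=\sum_{i=1}^l\lambda_i\phi_{\alpha_i}(z),\qquad w_i=\frac{\lambda_i}{1-\alpha_i}.$$
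*For $\zeta$ in $Z=\{\zeta\in\mathbb R^l\mid\zeta_1\le\dots\le\zeta_l\}$, let*
$$F(z,\zeta)=\sum_i\lambda_iF_{\alpha_i}(z,\zeta_i)=\sum_i\lambda_i\zeta_i+\sum_{k,i}p_kw_i[z_k-\zeta_i]^+,\tag{2}$$
*and let $F(z,\zeta)=\infty$ for $\zeta\notin Z$.*

The restriction to $Z$ removes no minimizers, because $\zeta^+_{\alpha_i}(z)\le\zeta_{\alpha_{i+1}}(z)$.

The numbers $w_i$ are the jumps of the risk spectrum. Multiplying all $\lambda_i$ by a constant merely rescales $\phi$ and $F$. We therefore assume
$$l\ge2,\qquad w_i\ge1,\qquad\text{and write}\quad \kappa=w_1+\dots+w_l\ge l.\tag{3}$$
Logarithms have base 2, and all implied constants are absolute.

**Definition 2 (linear formula).** *A linear formula for $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is a linear program in variables $(v,\eta)$ whose minimum over $\eta$ equals $f(v)$ for every $v$. The value $\infty$ means infeasibility. The size of the formula is its number of inequalities.*

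Formulas can be added, at the cost of adding their sizes. Positive scaling, linear substitution and addition of a linear function cost nothing.

**Definition 3 (number of scales).** *The number $s=s(p)$ is the number of distinct integers among $\lfloor\log p_1\rfloor,\dots,\lfloor\log p_N\rfloor$.*

Our basic construction concerns the unweighted sum
$$S(z,\zeta)=\sum_{k=1}^n\sum_{i=1}^l[z_k-\zeta_i]^+,\qquad z\in\mathbb R^n,\ \zeta\in Z.$$

A sorting network is a fixed sequence of comparators, each replacing two entries by their minimum and maximum, that sorts every input. Networks with $O(m\log m)$ comparators exist for $m$ inputs [3].

Following [6], replace a comparator having inputs $u,v$ and outputs $u',v'$ by the constraints
$$u'+v'=u+v,\qquad v'\ge u,\qquad v'\ge v.$$
Then $u'=\min\{u,v\}-\sigma$ and $v'=\max\{u,v\}+\sigma$ for some *slack* $\sigma\ge0$. Require also that the final outputs be nondecreasing. We call this a *relaxed network*, and call its variables, including its inputs, *wires*. Exact sorting is always feasible.

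We use two relaxed networks. The first takes $z$ to $\hat z\in\mathbb R^n$. The second takes $(\hat z,\zeta)$ to $\tilde z\in\mathbb R^{n+l}$. We also impose $\zeta\in Z$.

For any vector $v$, let $G(v)=\sum_{i<j}\max\{v_i,v_j\}$. On nondecreasing vectors this equals $\sum_j(j-1)v_j$. Hence
$$L=G(\tilde z)-G(\hat z)-G(\zeta)-n\sum_i\zeta_i\tag{4}$$
is a linear objective on the feasible set.

For a comparator of the first network, define
$$\pi=\sum_{i=1}^l\big[\min\{\sigma,\ \zeta_i-u',\ v'-\zeta_i\}\big]^+.\tag{5}$$
Let $\xi_1$ be the sum of $\pi$ over the first network, and $\xi_2$ the sum of $\sigma$ over the second.

**Proposition 4 (unweighted formula and its excess).** *For any $n,l\ge1$, this construction is a linear formula for $S$, with $\zeta$ restricted to $Z$, of size $O((n+l)\log(n+l))$. At every feasible point, the excess $\xi=L-S(z,\zeta)$ satisfies*
$$\xi\ge\xi_1+\xi_2.\tag{6}$$

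**Proof.** For a relaxed comparator and any real $t$,
$$[u'-t]^++[v'-t]^+-[u-t]^+-[v-t]^+=\big[\min\{\sigma,t-u',v'-t\}\big]^+.\tag{7}$$
Summing over the thresholds and the first network gives $S(\hat z,\zeta)=S(z,\zeta)+\xi_1$.

Each comparator of the second network raises $G$ by at least $\sigma$. Indeed, the maximum of its own pair rises by $\sigma$, and by (7) the sum of the two maxima involving any third entry does not fall. Thus $G(\tilde z)\ge G(\hat z,\zeta)+\xi_2$. Since
$$G(\hat z,\zeta)=G(\hat z)+G(\zeta)+n\sum_i\zeta_i+S(\hat z,\zeta),$$
we obtain (6). Exact sorting gives $\xi=0$. □

A comparator of the first network may have large slack at no cost. However, (5) shows that
$$\text{if }\sigma>\pi,\text{ then }(u'+\pi,\ v'-\pi)\text{ contains both inputs and none of }\zeta_1,\dots,\zeta_l.\tag{8}$$
This is what will permit us to pass information backward.

## 3 Minimization Rule for General Probabilities

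Consider the two networks with $n\le l$. Set $\zeta_0=\tilde z_1$ and $\zeta_{l+1}=\tilde z_{n+l}$. A relaxed comparator never raises the minimum or lowers the maximum, so all wires have values in $[\zeta_0,\zeta_{l+1}]$. We call the wires $\zeta_0,\dots,\zeta_{l+1}$ *anchors*.

The thresholds $\zeta_1,\dots,\zeta_l$ divide the real line into *bins* numbered $0,\dots,l$ from left to right. Given fixed slopes $\theta_0,\dots,\theta_l\in[0,1]$, let $h$ be the continuous function with slope $\theta_a$ on bin $a$ and $h(\zeta_1)=0$. This function depends on $\zeta$ and need not be convex.

A *link* is an ordered pair of wires of one of three kinds:

- the lower output of a comparator and either of its inputs;
- either input of a comparator and its upper output;
- a pair $(\tilde z_j,\tilde z_{j+1})$.

There are $O(l\log l)$ links, and $u\le v$ on every link $(u,v)$.

**Definition 5 (labels).** *A labelling for $h$ assigns a new variable $H[u]$ to each wire $u$, subject to*
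$$0\le H[v]-H[u]\le v-u\quad\text{on every link }(u,v),\tag{9}$$
$$H[\zeta_1]=0,\qquad H[\zeta_{a+1}]-H[\zeta_a]=\theta_a(\zeta_{a+1}-\zeta_a)\quad(0\le a\le l).\tag{10}$$
*Its error at $u$ is $e(u)=H[u]-h(u)$.*

These constraints are linear, and the true labels $H[u]=h(u)$ always satisfy them. The error vanishes at the anchors. Condition (9) says that both $H[u]$ and $\bar H[u]=u-H[u]$ are nondecreasing along links. It also gives
$$|e(v)-e(u)|\le v-u\quad\text{on every link }(u,v).\tag{11}$$

**Proposition 6 (recovery for slopes 0 and 1).** *If every $\theta_a$ is 0 or 1, then every feasible labelling has $|e(u)|\le2\xi$ on all wires of the first network.*

**Proof.** We start with the second network. From any wire $u$, move forward by sending the smaller input of each comparator to its lower output and the larger input to its upper output, breaking ties arbitrarily. This ends at a final output $u^*$. By (9), both $H$ and $\bar H$ change by at most $\xi_2$ along the way.

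We claim that any two wires of this network with $u\le v$ satisfy
$$H[u]\le H[v]+2\xi_2,\qquad \bar H[u]\le\bar H[v]+2\xi_2.\tag{12}$$
If $u^*$ does not come after $v^*$, this follows from the links between final outputs. Otherwise the same reasoning gives both inequalities with $u$ and $v$ interchanged. Then
$$H[u]-H[v]=(u-v)+\bar H[v]-\bar H[u]\le2\xi_2,$$
and likewise for $\bar H$.

Each $\hat z_k$ lies between consecutive anchors $\zeta_a$ and $\zeta_{a+1}$. If $\theta_a=0$, these anchors have the same value of $H$. If $\theta_a=1$, they have the same value of $\bar H$. In either case (12) gives $|e(\hat z_k)|\le2\xi_2$.

Now work backward through the first network. We show that each input $u$ of a comparator satisfies
$$|e(u)|\le\max\{|e(u')|,|e(v')|\}+\pi.\tag{13}$$
If $\sigma\le\pi$, then $u$ is within $\pi$ of one of the outputs, and (11) applies.

If $\sigma>\pi$, then $h$ has constant slope on the interval in (8). Suppose that slope is 0. Then $h(u)-h(u')\le\pi$ and $h(v')-h(u)\le\pi$. Together with $H[u']\le H[u]\le H[v']$, this gives
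$$e(u')-\pi\le e(u)\le e(v')+\pi.$$
If the slope is 1, apply the same argument to $\bar H$ and the function $t-h(t)$.

This proves (13). By induction, all errors in the first network are at most $2\xi_2+\xi_1\le2\xi$ in absolute value. □

**Proposition 7 (recovery for general slopes).** *For arbitrary $\theta_a\in[0,1]$, a labelling can be supplemented by further variables and $O(l^{3/2}\log l)$ inequalities so that the true labels remain feasible and*
$$|e(z_k)|\le c_0l^2\xi\qquad(1\le k\le n)$$
*at every feasible point, where $c_0$ is an absolute constant.*

**Proof.** Put $q=\lceil\sqrt{l+1}\,\rceil$ and assign the bins to distinct cells of a $q\times q$ table. Write $\theta_{ij}$ for the slope in cell $(i,j)$, with 0 in unused cells.

Let $R_i$ be a labelling for the function with slope 1 on the bins of row $i$ and slope 0 elsewhere. Define $C_j$ in the same way for column $j$. Proposition 6 applies to these $2q$ labellings.

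For a pair of wires $(u,v)$, let $\Delta$ denote the label at $v$ minus the label at $u$, and set
$$D_i=\Delta H-\sum_j\theta_{ij}\Delta C_j,\qquad E_i=(v-u)-\Delta R_i.$$
Impose $|D_i|\le E_i$ for every link and every $i$. This gives the stated size.

For the true labels, $E_i$ is the length of the part of $[u,v]$ outside the bins of row $i$. The quantity $D_i$ is the integral over that part of a function bounded by 1 in absolute value. So the true labels are feasible.

Summing along consecutive final outputs of the second network gives $|D_i|\le|E_i|$ for any two of them. Moving two wires forward as in the previous proof changes $D_i$ by at most $2(q+1)\xi$ and $E_i$ by at most $2\xi$. Hence any two wires of the second network satisfy
$$|D_i|\le|E_i|+(2q+4)\xi.$$

Apply this to $(\zeta_a,\hat z_k)$, where $\hat z_k\in[\zeta_a,\zeta_{a+1}]$ and bin $a$ lies in row $i$. The true values of $D_i$ and $E_i$ are zero. By Proposition 6, $|E_i|\le2\xi$ and each $\Delta C_j$ has error at most $2\xi$. Therefore $|e(\hat z_k)|\le(4q+6)\xi$.

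Next take an input $u$ of a comparator in the first network. If $\sigma\le\pi$, then (13) holds as before. Otherwise let $i$ be the row of the bin containing the interval in (8), and consider the link $(u',u)$. The true values of $|D_i|$ and $E_i$ are at most $\pi$. By Proposition 6, the actual values satisfy $|D_i|\le E_i\le\pi+4\xi$, and each $\Delta C_j$ has error at most $4\xi$. Thus
$$|e(u)-e(u')|\le2\pi+4\xi+4q\xi\le(4q+6)\xi.$$

Each of the $O(l\log l)$ comparators therefore raises the largest error by at most $(4q+6)\xi$. The total is $O(l^2)\xi$. □

We can now state the main result.

**Theorem 8 (compressed minimization formula).** *Let the probabilities and confidence levels be arbitrary, and let the weights satisfy (3). Then $F$ has a linear formula of size*

*(a) $O\big((N+ls)\log^2\kappa\,\log l\big)$, if the jumps $w_i$ are integers;*

*(b) $O\big((N+ls)(\sqrt l+\log^2\kappa)\log l\big)$, for arbitrary real jumps.*

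*If $\mathcal L(z,\zeta,\eta)$ is its objective and $\mathcal Q$ its feasible set, then for every $z$,*
$$\phi(z)=\min_{\zeta,\eta}\{\mathcal L(z,\zeta,\eta)\mid(z,\zeta,\eta)\in\mathcal Q\}.\tag{14}$$
*The vectors $\zeta$ occurring in optimal solutions are exactly those with*
$$\zeta_{\alpha_i}(z)\le\zeta_i\le\zeta_{\alpha_i}^+(z)\qquad(1\le i\le l).\tag{15}$$
*In case (a), the numbers of variables, equations and nonzero coefficients obey the same bound as the size.*

**Proof.** Once the formula for $F$ is constructed, (14) and (15) follow from (1). By (2), it is enough to represent
$$\sum_kp_kg(z_k),\qquad\text{where}\quad g(t)=\sum_iw_i[t-\zeta_i]^+.$$

Group the scenarios by the value of $\lfloor\log p_k\rfloor$, and divide each group into blocks of at most $l$ scenarios. This can be done with at most $N/l+s$ blocks. We treat each block separately and add the formulas. After rescaling its contribution, a block has $n\le l$ scenarios with coefficients $p_k\in[1,2)$.

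Let $\varepsilon=2^{-T}$, where the positive integer $T=O(\log\kappa)$ is chosen below. Round $p_k$ and $w_i$ down to multiples $\bar p_k$ and $\bar w_i$ of $\varepsilon$. Both remain at least 1. With $\tilde g(t)=\sum_i(w_i-\bar w_i)[t-\zeta_i]^+$, we have the identity
$$\sum_kp_kg(z_k)=\sum_{k,i}\bar p_k\bar w_i[z_k-\zeta_i]^+ +\sum_k(p_k-\bar p_k)g(z_k)+\sum_k\bar p_k\tilde g(z_k).\tag{16}$$

Write $\bar p_k=1+(\bar p_k-1)$ and $\bar w_i=1+(\bar w_i-1)$, and expand both parentheses in binary. The first sum on the right of (16) becomes $S(z,\zeta)$ plus $O(\log^2\kappa)$ further terms. Each further term is a positive multiple of an unweighted sum over a subset of the scenarios and a subset of the thresholds.

Represent all these terms by Proposition 4, at total size $O(l\log l\,\log^2\kappa)$. Let $\xi$ be the excess of the formula for the first term $S(z,\zeta)$. All labellings below are placed on the networks of that formula.

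In case (a), $\tilde g=0$, and the slopes of $g$ are integers between 0 and $\kappa$. Their binary expansions give
$$g=\sum_{j=0}^{\lfloor\log\kappa\rfloor}2^jh_j,$$
where each $h_j$ has slopes 0 and 1. Introduce a labelling $H_j$ for each $h_j$. On the right of (16), replace $g(z_k)$ by $\sum_j2^jH_j[z_k]$. This adds $O(l\log l\,\log\kappa)$ inequalities. By Proposition 6, it changes the objective by at most
$$l\cdot\varepsilon\cdot2\kappa\cdot2\xi=4\varepsilon\kappa l\,\xi.$$

In case (b), the functions $g/\kappa$ and $\tilde g/(\varepsilon l)$ have slopes in $[0,1]$. Apply Proposition 7 to both, and substitute the rescaled labels in the last two sums of (16). This adds $O(l^{3/2}\log l)$ inequalities and changes the objective by at most
$$(l\varepsilon\kappa+2l^2\varepsilon)\,c_0l^2\xi\le3c_0\varepsilon\kappa l^3\xi.$$

Since $l\le\kappa$, in either case some $T=O(\log\kappa)$ makes the change at most $\xi$ in absolute value. The formula for $S$ contributes the excess $\xi$, and all other unweighted formulas have nonnegative excess. The objective is therefore at least $\sum_kp_kg(z_k)$ at every feasible point. Exact sorting with true labels is feasible for every $z$ and every $\zeta\in Z$, and attains this value.

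Summing over the blocks gives the size bounds. In case (a), each comparator, link and anchor constraint has a bounded number of nonzero coefficients, which gives the last assertion. □

**Corollary 9 (optimization).** *Let $X$ be convex and let the scenario losses $f_1,\dots,f_N$ be convex on $X$. Minimizing $\phi(f(x))$ over $X$ is equivalent to the convex program*
$$\text{minimize }\mathcal L(z,\zeta,\eta)\quad\text{subject to}\quad x\in X,\quad z\ge f(x),\quad(z,\zeta,\eta)\in\mathcal Q.$$
*At any optimal solution, $\zeta$ satisfies (15) for the loss $f(x)$. The program is linear if $X$ is polyhedral and $f$ is affine.*

**Proof.** Minimizing over $\eta$ gives $F(z,\zeta)$. This is nondecreasing in $z$, so $z$ can be replaced by $f(x)$. Theorem 8 then applies to the minimization over $\zeta$. □

In the same way, a constraint $\phi(f(x))\le\omega$ is expressed by $z\ge f(x)$, $(z,\zeta,\eta)\in\mathcal Q$ and $\mathcal L(z,\zeta,\eta)\le\omega$.

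## 4 Optimality of the Rule

We next show that the term $ls$ is needed for every probability vector. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

For $b\in\{0,\dots,m\}^n$, put $B_i(b)=\{k\mid b_k\ge i\}$. Given positive numbers $\nu_1,\dots,\nu_n$, write $\nu(A)=\sum_{k\in A}\nu_k$.

**Proposition 10 (separated weights).** *Let $n,m,\kappa\ge1$, $\Gamma=2\kappa nm$ and $\Lambda>\Gamma^2$, and suppose $\nu_k\ge\Lambda\nu_{k+1}$ for $k<n$. Let $M$ have rows $(i,A)$, where $1\le i\le\lceil m/2\rceil$ and $A\subset\{1,\dots,n\}$, and columns $b\in\{0,\dots,m\}^n$. If*
$$\nu(A\triangle B_i(b))\le M_{(i,A),b}\le\kappa\,\nu(A\triangle B_i(b)),\tag{17}$$
*then the nonnegative rank of $M$ is at least $nm/(16\log(2nm))$.*

**Proof.** Suppose $M$ is a sum of $r$ terms $U(i,A)V(b)$ with $U,V\ge0$. We may assume $r\le nm$.

Call $(b,k)$ a *test of level $i$* if $b_k=i$ and $1\le i\le\lceil m/2\rceil$. Its row is $(i,A)$ with $A=B_i(b)\setminus\{k\}$, and we give it weight $i$. The total weight of all tests is
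$$n(m+1)^{n-1}\sum_{i=1}^{\lceil m/2\rceil}i\ \ge\ \frac{nm}8(m+1)^n.\tag{18}$$
A term *serves* the test if $U(i,A)V(b)\ge\nu_k/(nm)$. By (17), every test is served by some term. We fix one term and bound the weight it serves.

For a row $(i,A)$ with $U(i,A)>0$, call an index $k\notin A$ *critical* if every $A'$ agreeing with $A$ on $\{1,\dots,k-1\}$ satisfies
$$U(i,A')\le\Gamma\,U(i,A),\qquad\text{and}\qquad U(i,A')\le\frac\Gamma\Lambda U(i,A)\ \text{ if }k\in A'.\tag{19}$$
Rows with $U(i,A)=0$ have no critical indices.

If the term serves $(b,k)$, then $k$ is critical for its row. Indeed, for such $A'$, (17) bounds $U(i,A')V(b)$ by $2\kappa\nu_k$, and by $2\kappa\nu_k/\Lambda$ when $k\in A'$.

We show that few rows have many critical indices. Take $b$ uniformly at random and fix $i$. The set $A=B_i(b)$ contains each index independently with probability at least $1/2$. Fix $j$ and condition on $A\cap\{1,\dots,j-1\}$. Among the sets $A'$ with this initial part, let $U^*$ be the largest value of $U(i,A')$, and let $\mathcal A$ consist of those with $U(i,A')\ge U^*/\Gamma$.

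Call $k\ge j$ *forced* if no member of $\mathcal A$ agrees with $A$ before $k$ and contains $k$. Whether $k$ is forced depends only on the part of $A$ before $k$. Hence, for any integer $d\ge1$, the probability that $A\in\mathcal A$ and at least $d$ indices are forced is at most $2^{-d}$.

If $j$ is critical, then (19) gives $U^*>0$ and $A\in\mathcal A$. Every critical $k\ge j$ is then forced, because $\Gamma U^*/\Lambda<U^*/\Gamma$. Summing over the possible first critical indices, and then over $i$, shows that
$$P\{\text{some row }(i,B_i(b))\text{ has at least }d\text{ critical indices}\}\le nm\,2^{-d}.$$
Let $K(b)$ be the largest number of critical indices among these rows. Since $K(b)\le n$, taking $d=\lfloor\log(n^2m)\rfloor+1$ gives
$$E\,K(b)\le d+1\le2\log(2nm).\tag{20}$$

Now let $(b,k)$ be a served test of level $i$. Since $V(b)>0$, (17) forces $U(i',B_{i'}(b))=0$ for every $i'$. Form $b'$ by lowering $b_k$ to any of the $i$ values $0,\dots,i-1$. The sets $B_{i'}$ with $i'>i$ are unchanged, while $B_i(b')$ is the set in the row of the test.

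Thus $i$ is the largest level with $U(i,B_i(b'))>0$, and $k$ is critical for that row. In particular, $(b',k)$ determines $i$ and hence $b$. The weight served by the term is therefore at most
$$\sum_{b'}K(b')\le2\log(2nm)\,(m+1)^n.$$
Comparison with (18) finishes the proof. □

**Theorem 11 (lower bound for every probability vector).** *There is an absolute constant $c>0$ such that, for all probabilities, confidence levels and weights satisfying (3), every linear formula for $F$ has size at least*
$$c\left(N+\frac{l\,s(p)}{\log^2(\kappa N)}\right).\tag{21}$$

**Proof.** Let the formula have size $r$. Necessarily $r\ge1$.

Fixing $\zeta=0$ gives a formula for $\kappa\sum_kp_k[z_k]^+$. The epigraph of this function has $2^N$ facets. It is the projection of a polyhedron with $r+1$ inequalities, which has at most $2^{r+1}$ nonempty faces. Distinct facets have distinct faces as preimages, so
$$r+1\ge N.\tag{22}$$

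For the second term, put $m=\lfloor l/2\rfloor$, $\Lambda=2\kappa^4N^2$ and $J=\lceil\log\Lambda\rceil+1$. List the $s$ occupied scales in decreasing order, and choose one scenario from every $J$th scale, starting with the first. This gives $n=\lceil s/J\rceil$ scenarios whose probabilities satisfy $\nu_k\ge\Lambda\nu_{k+1}$. Moreover $\Lambda>(2\kappa nm)^2$, since $2m\le\kappa$ and $n\le N$. Number these scenarios $1,\dots,n$.

To a row $(i,A)$ associate the point where $z$ is the indicator of $A$, while $\zeta_j=0$ for $j\le2i-1$ and $\zeta_j=1$ otherwise. To a column $b$ associate the linear function
$$\ell_b(z,\zeta)=\sum_j\lambda_j\zeta_j+\sum_{k=1}^n\nu_k\sum_{j\le2b_k}w_j(z_k-\zeta_j)\ \le\ F(z,\zeta).$$
With $W_a=w_1+\dots+w_a$ and $W_0=0$, the value of $F-\ell_b$ at this point is
$$M_{(i,A),b}=\sum_{k\in A}\nu_k[W_{2i-1}-W_{2b_k}]^+ +\sum_{k\le n,\ k\notin A}\nu_k[W_{2b_k}-W_{2i-1}]^+.$$
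The coefficient of $\nu_k$ lies in $[1,\kappa]$ if $k\in A\triangle B_i(b)$, and is zero otherwise. So (17) holds.

The objective of the formula minus $\ell_b$ is nonnegative on the feasible set. By Farkas' lemma, it equals there a nonnegative constant plus a nonnegative combination of the $r$ slacks. Evaluating this identity at an optimal solution for each row shows that $M$ has nonnegative rank at most $r+1$.

Proposition 10 now gives $r+1\ge nm/(16\log(2nm))$. Since $m\ge l/3$, $n\ge s/J$ and $J=O(\log(\kappa N))$, this and (22) imply (21). □

Theorem 11 concerns formulas that retain the threshold variables. Giving up those variables does not help in the worst case.

**Corollary 12 (formulas for the risk value alone).** *Let $\alpha_i=i/(l+1)$, let the weights satisfy (3), and let $p$ be any probability vector on $N\ge l$ scenarios. Form a model with probabilities $p_k/(l+1)$ and $l$ further scenarios of probability $1/(l+1)$ each. This model has at most $2s(p)+1$ scales. Every linear formula for its mixed CVaR obeys the lower bound (21), with a different absolute constant.*

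**Proof.** Multiplication by a constant spreads each scale over at most two scales, which gives the first assertion.

Let the additional scenarios have losses $\zeta_1\le\dots\le\zeta_l$. The probability of a loss below $\zeta_i$ is at most $\alpha_i$, and that of a loss at most $\zeta_i$ is at least $\alpha_i$. So $\zeta_i$ is a minimizer in (1). Consequently, on $\mathbb R^N\times Z$, the mixed CVaR of the enlarged model equals $F(z,\zeta)/(l+1)$ plus a linear function of $\zeta$.

A formula of size $r$ for this mixed CVaR therefore gives one of size $r+l-1$ for $F$. Fixing $\zeta=0$ gives $r+1\ge N\ge l$, as in (22). Thus $r+l-1\le2r$, and Theorem 11 applies. □

## 5 An Example with Age-Weighted Scenarios

Historical simulation is often carried out with probabilities that decay with the age of the observation [4]. Take
$$p_k\ \text{proportional to}\ 2^{-k/\tau},\qquad k=1,\dots,N,$$
where the half-life $\tau\ge1$ is any real number. These probabilities generally have no common denominator, so they cannot be made equal by splitting scenarios.

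Choose any $l$ confidence levels, with $2\le l\le N$, and take $\lambda_i=1-\alpha_i$. Then all jumps equal 1 and $\kappa=l$. Division by $\sum_i\lambda_i$ turns $\phi$ into a coherent risk measure.

The numbers $\log p_k$ move in steps of $1/\tau\le1$ across an interval of length $(N-1)/\tau$. Hence $s$ is of order $1+N/\tau$. By Theorems 8 and 11, the least size of a linear formula for $F$ is
$$\Omega\!\left(N+\frac{Nl}{\tau\log^2N}\right)\qquad\text{and}\qquad O\!\left(\Big(N+\frac{Nl}{\tau}\Big)\log^3l\right).$$
When $\tau\ge l$, the size falls from $2Nl$ to $O(N\log^3l)$, and the minimization still yields the exact risk value and the VaR interval at every level. When $\tau$ stays bounded, the original size $2Nl$ is optimal up to logarithmic factors.
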